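\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\newcommand{\LEX}{\mbox{\sc Lex}}
\newcommand{\LEXX}{\mbox{\sc C\&Lex}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}
\title{Listing the Symmetry Classes of a Global Constraint from Its Domain Consistency Propagator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show how to list one solution from each symmetry class of an arbitrary global constraint, using only a domain consistency propagator for it. Counting a propagator call as one step, the delay between solutions is $N^{O(\sqrt N)}$ for every symmetry group on $N$ variable-value pairs. For row and column symmetry of an $n\times n$ matrix with domains of polynomial size, it is $2^{\tilde O(\sqrt n)}$, and it is polynomial if rows and columns have boundedly many non-zero entries. These algorithms are randomized. A deterministic algorithm has polynomial delay for interchangeable rows combined with any group without large alternating sections. All the algorithms store their output. We also prove that $2^{N^{\Omega(1)}}$ calls can be necessary if the propagator is only run on partial assignments.
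\end{abstract}

\section{Introduction}

A propagator that enforces domain consistency on a constraint $C$ lets backtracking search list the solutions of $C$ without failing. If $C$ has symmetry, we usually want just one solution from each symmetry class. Adding symmetry breaking constraints achieves this but loses the guarantee. A branch may contain many solutions, none of which is the chosen representative of its class, and search may take exponential time to discover this.

Katsirelos, Narodytska and Walsh \cite{knw09} removed this conflict in one important case. Given any propagator for a constraint on a row, they enforce domain consistency on \LEXX, the conjunction of that constraint on two rows with a lexicographical ordering. Their algorithm needs to know nothing about the constraint. It simply runs the propagator on suitably pruned domains.

We ask how far such black box methods can go. We allow $C$ to span the whole matrix, we allow any symmetry group, and we break all of the symmetry. Domain consistency on the combination is too much to ask for, since it is NP-hard even to propagate the ordering of both rows and columns \cite{knw10}. We therefore aim for what domain consistency would have given us, namely a bound on the work per symmetry class.

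Fast isomorphism tests do not by themselves provide such a bound. Suppose we build a matrix row by row, discard every partial matrix that has no completion, and keep only one partial matrix from each class. A single class of solutions with $n$ rows can still keep $2^{\Omega(n)}$ partial matrices alive, as it has that many subsets of rows.

We give the first subexponential bounds of which we are aware for an arbitrary constraint, both for arbitrary groups and for row and column symmetry. We give polynomial bounds for two large families of problems. There are two main tools. One is a search tree in which every class is compatible with few nodes. The other is a randomized search for solutions that consist of independent interchangeable parts. Finally, we show that running the propagator on pruned domains, as in \cite{knw09}, is essential.

\section{Background}

A \emph{literal} is a variable-value pair. Let $\Omega$ be the set of literals of a constraint $C$, and let $N=|\Omega|$. We identify a solution with its characteristic \emph{string} in $\{0,1\}^\Omega$. A \emph{pattern} is a partial map from $\Omega$ to $\{0,1\}$. A constraint is \emph{domain consistent} (DC) iff every remaining value belongs to a solution. A pattern describes a restriction of the domains. Hence one call of a DC propagator \emph{tests} whether a pattern extends to a solution, and $N$ more calls find such a solution. We count each call as one step.

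A \emph{symmetry} is a permutation of $\Omega$ that maps solutions to solutions. Groups are given by generators and act on the right. The orbits of a group $G$ on strings are its \emph{classes}, and $G_x$ is the stabilizer of $x$. The \emph{delay} of an algorithm bounds the time before its first output, between outputs, and after its last output.

A \emph{section} of a group is a quotient of a subgroup. For $d\ge4$, let $\Gamma_d$ be the family of groups with no section isomorphic to $\Alt(d+1)$. It contains $\Sym(d)$ and all solvable groups, and is closed under subgroups, quotients and extensions. Orbits, block systems, kernels, pointwise stabilizers and small generating sets can be computed in polynomial time \cite{seress}. We also use the following results.
\begin{itemize}
\item[F1.] A primitive group of degree $m$ in $\Gamma_d$ has order at most $m^{cd}$, for an absolute constant $c$ \cite{ls}.
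\item[F2.] A primitive group of degree $m$ that does not contain $\Alt(m)$ has order at most $50m^{\sqrt m}$ \cite{maroti}.
\item[F3.] For any permutation group of degree $N$, the stabilizer of a string and a canonical member of its class can be computed in time $2^{(\log N)^{O(1)}}$ \cite{babai16,babai19}.
\item[F4.] If the vertices of a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, are partitioned into sets of size at least $2\Delta$, then some independent set meets all of these sets \cite{haxell}.
\end{itemize}

\section{Listing symmetry classes}

We begin with a simple example in which separate propagation fails.

\begin{example}\label{e:sep}
Take a Boolean matrix with $k\ge3$ columns and $m=2^k$ interchangeable rows. Let $C$ require all rows to differ. We can enforce DC on $C$ by bipartite matching, and $C$ has just one class. Suppose we also enforce DC on the chain of \LEX\ constraints between the rows, and branch row by row. Assign any set of vectors that start with $00$, in increasing order, to the top rows. Neither propagator fails or prunes a value in the other rows. The search tree thus has at least $2^{m/4}$ nodes.
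\end{example}

Let $W\subseteq\Omega$ be invariant under $G$. A \emph{row group} on $W$ is a group $T=\Sym(B_1)\times\dots\times\Sym(B_r)$ each of whose orbits on $W$ is either a single literal or a copy of some $B_i$ with the natural action. It is given by its \emph{swaps}, the transpositions of the sets $B_i$. We say that $G$ is \emph{$d$-restricted} on $W$ if it comes with a normal subgroup $T$ that is a row group on $W$ and satisfies $G/T\in\Gamma_d$. For instance, interchangeable rows together with any solvable group on columns and values form a $4$-restricted group.

\begin{theorem}\label{t:main}
Given a DC propagator for $C$ and a group $G$ of symmetries of $C$, we can list one solution from each class with the following delay.
\begin{enumerate}
\item[(a)] $N^{O(d)}$, if $G$ is $d$-restricted on $\Omega$.
\item[(b)] $N^{O(\sqrt N)}$, for every $G$.
\item[(c)] $n^{O(\sqrt{n\log n})}$, if the variables form a matrix with at most $n$ rows and columns, domains have size $n^{O(1)}$, and $G$ consists of all row and column permutations.
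\item[(d)] $n^{O(\Delta)}$ in the setting of (c), if every solution has at most $\Delta\ge1$ non-zero entries in each row and column.
\end{enumerate}
Parts (c) and (d) also hold for adjacency matrices under all vertex permutations. The algorithm for (a) is deterministic. The others are randomized. They always meet the delay bound and output only pairwise non-symmetric solutions, and with probability at least $1-2^{-N}$ they miss no class. The memory used grows with the output.
\end{theorem}

The subproblems that arise all have the same form. We have a group $G$, an invariant \emph{window} $W\subseteq\Omega$, and a non-empty $G$-invariant set $\calS\subseteq\{0,1\}^W$ for which we can test patterns. We must list the classes of $\calS$. At the start, one call checks that $C$ has a solution.

A procedure has \emph{pace} $L$ if it makes some number $K\ge1$ of outputs, makes the $j$th by time $jL$, and stops by time $KL$. Putting the outputs in a queue and releasing one every $L$ steps gives delay $LN^{O(1)}$. It is therefore enough to bound the pace. We combine procedures in two ways.

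\emph{Filtering.} Suppose a procedure of pace $L$ outputs at most $t$ members of each class, and a canonical form can be computed and looked up in time $\kappa$. Discarding repeated classes gives pace $t(L+\kappa)$. In particular, we can pass to a subgroup of index $t$.

\emph{Nesting.} Suppose that after each output of a procedure of pace $L_1$ we run a procedure of pace $L_2$. The outputs of the inner runs then have pace $L_1+L_2$, since each run makes at least one. In particular, let $W_1\subseteq W$ be invariant. We can list the classes of the projection of $\calS$ to $W_1$ and, for each output $x$, list the $G_x$-classes of its completions.

\subsection{Restricted groups}

A \emph{search tree} is an ordered rooted tree labeled with patterns. The root has the empty pattern, and the label of a child extends that of its parent. Some leaves are marked \emph{final}. A node \emph{fits} a string $y$ if some member of the class of $y$ extends its label. The tree has \emph{cost} $L$ if, from any $y$, we can compute in time $L$ the nodes that fit $y$, their marks and their children. We call this \emph{tracing} $y$. Thus the tree may be huge, but at most $L$ of its nodes fit any one class. We build such a tree with the recursion of Luks \cite{luks,bl}.

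\begin{proposition}\label{p:tree}
If $G$ is $d$-restricted on $W$, there is a search tree of cost $N^{O(d)}$ and depth at most $|W|$ whose final labels are representatives of the classes of $\{0,1\}^W$, one for each class. Tracing $y$ also gives its representative $x$, an element $g\in G$ with $y^g=x$, and generators of $G_x$.
\end{proposition}
\begin{proof}
First note that stabilizers remain $d$-restricted. Let $x$ be a string on an invariant subset of $W$. Then $T_x$ is the row group generated by the swaps that fix $x$. It is normal in $G_x$, and $G_x/T_x$ embeds in $G/T$. We now consider three cases.
\begin{enumerate}
\item \emph{$T$ is transitive on $W$.} Then $T$ induces $\Sym(W)$. The root has $|W|+1$ final children, labeled $1^j0^{|W|-j}$. Exactly one fits $y$, and $g$ is found by sorting. The group $G_x$ is generated by $T_x$ and the pointwise stabilizer of $W$.

\item \emph{$G$ is not transitive on $W$.} Let $W_1$ be the orbit of the first literal, and take the tree for $(G,W_1)$. Make each final leaf $x_1$ the root of the tree for $(G_{x_1},W\setminus W_1)$, adding $x_1$ to the labels. The final leaves are those of the attached trees. To trace $y$, first trace its restriction to $W_1$, which gives $x_1$ and $g_1$. An image $y^g$ extends $x_1$ iff $g\in g_1G_{x_1}$, and no image extends another representative on $W_1$. So it remains to trace $y^{g_1}$ in one attached tree.

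\item \emph{$G$ is transitive on $W$ and $T$ is not.} The orbits of $T$ form a block system. Coarsen it to a system of $m\ge2$ blocks on which $G$ is primitive. To make the result independent of the generators, always merge the first pair of blocks whose merger does not force all blocks together. The kernel $H$ of the action on the blocks contains $T$. So $H$ is $d$-restricted, and $|G:H|\le m^{cd}$ by F1. Take the tree for $(H,W)$ and unmark all but the first final leaf in each $G$-class.

To trace $y$, write $G=\bigcup_j r_jH$, trace each $y^{r_j}$ under $H$, and take the union. The first final leaf found is $x$. Each $j$ that leads to $x$ gives some $g_j\in r_jH$ with $y^{g_j}=x$. The elements mapping $y$ to $x$ form the union of these cosets $g_jH_x$, which gives generators of $G_x$.
\end{enumerate}
Every edge assigns a new literal, so the depth is at most $w=|W|$. We claim that one trace reaches case 1 at most $w^{cd+1}$ times. Repeated use of case 2 partitions $W$ into transitive windows of sizes $w_i$, and by induction gives at most $\sum_i w_i^{cd+1}$. In case 3 these windows have $w_i\le w/m$, so the count is at most
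\[ m^{cd}\sum_i w_i\,(w/m)^{cd}=w^{cd+1}. \]
All other work is polynomial in $N$ and this count. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:main}(a), for any window]
Find a member of $\calS$, and store and output its representative. Then process each stored string once, as follows. Trace it, and test every child of a node that fits it. When a test succeeds, extend the label to a member of $\calS$. Store and output the representative of this member if it is new. The pace is $N^{O(d)}$.

Consider the path to a final leaf $x\in\calS$. The root fits a stored string. If a node of the path fits a stored string, then the next node is tested and passes, so it also comes to fit a stored string. Hence the leaf fits a stored string, which must be $x$. \qed
\end{proof}

Ordinary backtracking in this tree visits $N^{O(d)}$ nodes per class and uses space $N^{O(d)}$. It suffices if only the total time matters.

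\subsection{Interchangeable parts}

Suppose that a class is a multiset of independent parts. We can ask the propagator for a solution that contains given parts. We may have no way to ask for one that avoids a part, so we cannot divide the solutions between two branches. Instead, we use the known solutions to generate a query that none of them satisfies.

Formally, each \emph{type} $\tau$ has a positive integer weight $w(\tau)$, and some types are \emph{readable}. Let $\calM$ be a non-empty family of at most $2^N$ multisets of types, all of the same total weight $n\le N$. For each multiset $A$ contained in a member of $\calM$, we have a rooted tree $\calT_A$ of depth at most $L$, where $L\ge N$. We also have a relation ``fits'' between its nodes and the members $M\supseteq A$. We assume the following.
\begin{itemize}
\item[M1.] The nodes that fit $M$ form a subtree containing the root.
\item[M2.] Some leaves are labeled with types. A leaf labeled $\tau$ fits $M$ iff $A+\tau\subseteq M$. If $\tau$ is readable and $A+\tau$ is contained in a member, then $\tau$ labels at least one leaf.
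\item[M3.] Given $A$ and $M$, we can compute in time $L$ the nodes that fit $M$, their type labels and their children. Given any $A$ and a node $\nu$, we can find in time $L$ a member $M\supseteq A$ that $\nu$ fits, or report that there is none.
\end{itemize}

\begin{proposition}\label{p:multi}
There is a randomized procedure of pace $L^{O(1)}$ that outputs distinct members of $\calM$. With probability at least $1-2^{-3N}$ it outputs every member whose types are all readable.
\end{proposition}
\begin{proof}
A \emph{state} is a pair $s=(A,\nu)$, where $\nu$ is a node of $\calT_A$. Let $\Sol(s)$ be the set of members $M\supseteq A$ that $\nu$ fits. A type is \emph{under} $\nu$ if it labels a leaf in the subtree of $\nu$. A member $M^*\in\Sol(s)$ is \emph{good} for $s$ if all its types are readable, and either $M^*=A$ or some type of $M^*-A$ is under $\nu$. The second condition follows from the first when $\nu$ is the root.

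\emph{A random walk.} The walk in $M$ starts at $A_0=A$ and ends at $M$. From $A_i\ne M$, it moves to each multiset $A_i+j\tau\subseteq M$ with $j\ge1$ with probability
\[ \frac{w(\tau)}{n-w(A_i)}. \]
These probabilities sum to 1 because $M$ has weight $n$. The key property is that a prefix $\pi=(A_0,\dots,A_i)$ has the same probability $p(\pi)$ in every member that contains $A_i$.

The procedure $Propose(s,M)$ picks $i$ uniformly from $\{0,\dots,n-1\}$ and takes $i$ steps of the walk in $M$. It returns nothing if the walk reaches $M$, or if $i>0$ and the first type added is not under $\nu$. Let $\nu_0$ be $\nu$ if $i=0$, and the root of $\calT_{A_i}$ otherwise. The procedure returns a uniformly chosen \emph{candidate}, if there is one. The candidates are:
\begin{enumerate}
\item $(A_i,\nu')$, where the parent of $\nu'$ lies in the subtree of $\nu_0$ and fits $M$;
\item $(A_i+j\tau,\mathrm{root})$, where $\tau\in M-A_i$ is under $\nu_0$, $j\ge1$, and $w(A_i+j\tau)\le n$.
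\end{enumerate}
There are at most $L+n^2$ candidates. By M1 and M2, each candidate $s'$ has $\Sol(s')\subseteq\Sol(s)$. It has either a heavier multiset than $s$, or the same multiset and a deeper node. So a chain of proposals has at most $h=(n+1)(L+1)$ states.

\emph{Escaping from the known members.} Let $\calK\subseteq\Sol(s)$ be non-empty, and let $M^*\notin\calK$ be good for $s$. Call $s'$ a \emph{success} if $M^*$ is good for $s'$ and $\Sol(s')\cap\calK=\emptyset$. With $B=n^2(L+n^2)$, we claim that
\begin{equation}\label{eq:escape}
\sum_{M\in\calK}\Pr[Propose(s,M)\mbox{ is a success}]\ \ge\ 1/B .
\end{equation}
No member of $\calK$ contains $M^*$, since their weights are equal. In particular $A\ne M^*$. With probability at least $1/n$, the walk in $M^*$ first adds a type under $\nu$. For such a walk, let $i$ be the last index for which some member of $\calK$ contains $A_i$. Call the prefix $(A_0,\dots,A_i)$ \emph{critical}, and write $A_{i+1}=A_i+j\tau$. The type $\tau$ is under $\nu_0$. There are two cases.
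\begin{itemize}
\item Some $M\in\calK$ contains $A_i+\tau$. Then $(A_{i+1},\mathrm{root})$ is a candidate for this $M$, and it is a success.
\item No member of $\calK$ contains $A_i+\tau$. Follow a path in $\calT_{A_i}$ from $\nu_0$ to a leaf labeled $\tau$. Its first node fits a member of $\calK$ and its last node fits none. Let $\nu'$ be the first node that fits none. Its parent fits some $M\in\calK$. Then $(A_i,\nu')$ is a candidate for this $M$, and it is a success.
\end{itemize}
So for each critical prefix $\pi$ there is an $M\in\calK$ for which $Propose$ generates $\pi$ and returns a success with probability at least $p(\pi)/(n(L+n^2))$. For a fixed $M$, different prefixes give disjoint events. Every walk considered extends a critical prefix, so $\sum_\pi p(\pi)\ge1/n$. This proves (\ref{eq:escape}).

\begin{algorithm}
\caption{$Explore(s)$, with $R=\lceil B(5N+\ln h)\rceil$}\label{a:explore}
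\begin{algorithmic}[1]
\State find $M\in\Sol(s)$; \textbf{return} if there is none
\State $\calK=\{M\}$; $t=0$; \textbf{yield} $M$
\While{$t<R\,|\calK|$} \Comment{one trial}
  \State $t=t+1$; pick $M\in\calK$ uniformly; $s'=Propose(s,M)$
  \If{a state $s'$ was returned}
    \For{each $M'$ yielded by $Explore(s')$}
      \If{$M'\in\calK$} abandon that call and end the trial \EndIf
      \State add $M'$ to $\calK$; \textbf{yield} $M'$
    \EndFor
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\emph{The search.} We run Algorithm~\ref{a:explore} from $(\emptyset,\mathrm{root})$ and output what it yields. Each call has its own set $\calK$, and is suspended when it yields. It is resumed only if all calls above it accept the member, that is, only if the member is a new output. Each output thus allows $R$ more trials in each of at most $h$ active calls. With $j$ outputs there have been at most $jRh$ trials in total. So the pace is $L^{O(1)}$.

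Now let $M^*$ be good for $s$, and let $Explore(s)$ run to completion. While $M^*\notin\calK$ and $|\calK|\le k$, each trial proposes a success with probability at least $1/(Bk)$, by (\ref{eq:escape}). A call that stops with $|\calK|=k$ has made $Rk$ trials. Summing over $k\le2^N$, the probability that it stops with neither $M^*$ nor a success is at most $2^Ne^{-R/B}$. The call on the first success $s'$ is never abandoned, because $\Sol(s')$ avoids the members known before it started. Moreover, $M^*$ is good for $s'$. By induction, $M^*$ is missed with probability at most $h2^Ne^{-R/B}\le2^{-4N}$. A union bound over $M^*$ completes the proof. \qed
\end{proof}

\subsection{Arbitrary groups}

The wreath product $K\wr\Sym(I)$ permutes blocks indexed by $I$ and applies $K$ independently inside each block. Its classes are multisets. We show that a group that permutes many small blocks freely is close to such a product.

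\begin{proposition}\label{p:wreath}
Let $G\le\Sym(W)$ permute a partition of $W$ into $m\ge4b+1$ blocks of size $b$, and induce at least $\Alt(m)$ on them. Then there are a union $E$ of at most three blocks and a subgroup $H$ of index at most $2|W|^{3b}$ that preserves $E$ and induces a wreath product $K\wr\Sym(I)$ on the other blocks. We can find $E$ and this wreath product in polynomial time.
\end{proposition}
\begin{proof}
Choose an odd prime $p$ with $b<p\le2b+1$. Take an element of $G$ that induces a $p$-cycle on the blocks, and raise it to the power $b!$. The result has order $p$, moves the same $p$ blocks, and fixes every point outside them. Since $m\ge2p-1$, there are two such elements $g,h$ whose supports share exactly one block $B$. The cycles of $h^{-1}gh$ are those of $g$ with each $\beta\in B$ replaced by $\beta^h$. So $g^{-1}h^{-1}gh$ has order 3, rotates three blocks, and fixes all other points. Its conjugates do the same for any three blocks.

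Name the blocks $B_1,\dots,B_m$, and let $m'$ be the largest odd number with $m'\le m$. Take such a rotation of $B_1,B_{2i},B_{2i+1}$ whenever $3\le 2i+1\le m'$, and use it to identify these three blocks. The rotations generate a group $A\cong\Alt(m')$ that permutes $B_1,\dots,B_{m'}$ without changing positions inside a block.

Let $I=\{3,\dots,m'\}$, and let $E$ be the union of the blocks not indexed by $I$. Let $P$ be the group that the setwise stabilizer of $E$ induces on $W\setminus E$. It contains $\Sym(I)$, since parity can be corrected by exchanging $B_1$ and $B_2$. Let $K$ consist of the elements of $P$ that move only points of $B_3$. Then $K\wr\Sym(I)\le P$. Let $H$ be its preimage in the stabilizer of $E$.

To bound the index, we show that $H$ contains every $f\in G$ that fixes $E$ pointwise and permutes the blocks evenly. Multiplying by an element of $A\cap H$, we may assume that $f$ also preserves each block. For $i\in I$, let $a\in A$ rotate $B_1,B_2,B_i$. Then $a^{-1}fa$ is trivial on $B_i$ and agrees with $f$ on the other blocks indexed by $I$. So $f(a^{-1}fa)^{-1}$ preserves $E$, agrees with $f$ on $B_i$, and is trivial on the rest of $W\setminus E$. Hence $f$ acts on each $B_i$ as an element of $K$, and $f\in H$. \qed
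\end{proof}

\begin{proof}[of Theorem~\ref{t:main}(b)]
We use F3 for stabilizers and canonical forms. Let $\kappa=2^{(\log N)^{O(1)}}$ bound their cost and all polynomial overheads. By nesting, it suffices to treat a window $W$ of size $w\ge2$ on which $G$ is transitive. Choose a system of $m\ge2$ blocks of size $b$ on which $G$ is primitive.

Suppose that $m\le4b$, or that the action on blocks does not contain $\Alt(m)$. In the first case $m\le2\sqrt w$, and in the second F2 applies. So the kernel has index $w^{O(\sqrt w)}$. We list its classes by nesting over its orbits, which have size at most $w/2$, and then filter.

Otherwise $b\le\sqrt w$, and we apply Proposition~\ref{p:wreath} to the group induced on $W$. The projection of $\calS$ to $W\setminus E$ is invariant under $K\wr\Sym(I)$. We list its classes by Proposition~\ref{p:multi}. The types are the $K$-classes of strings on a block. There are at most $2^b$ of them, all readable and of weight 1. Each tree $\calT_A$ is a root with one leaf for each type, and a query writes its types into the first blocks. So M1--M3 hold with $L=w^{O(b)}N^{O(1)}$. For each output we try all completions on $E$, keep those in $\calS$, and filter. This reaches every $H$-class, and reaches each $G$-class at most $2w^{3b}2^{3b}$ times.

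The pace for windows of size at most $w$ therefore satisfies
\[ L(w)\le w^{O(\sqrt w)}\,(L(w/2)+\kappa), \]
so $L(N)=N^{O(\sqrt N)}$. A given class is found provided that at most $N$ runs of Proposition~\ref{p:multi}, on disjoint windows, are complete. Some class is thus missed with probability at most $2^NN2^{-3N}\le2^{-N}$. \qed
\end{proof}

\subsection{Row and column symmetry}

We treat matrices and graphs together. An \emph{array} gives a value $x(u,v)$ to each ordered pair from an index set $V$ of size $n$. The indices are partitioned into \emph{sorts}, and $G$ consists of all permutations that preserve each sort. A graph has one sort. A matrix has a sort of rows and a sort of columns, and we pad it with entries fixed to $0$. In both cases $N=n^{O(1)}$.

The \emph{link} of $u$ to $v\ne u$ is $\lambda(u,v)=(x(u,v),x(v,u))$, and $\lambda(u,u)$ is a special symbol. The \emph{view} of an array from $R\subseteq V$ consists of $R$ and all entries with an index in $R$. Two indices outside $R$ are \emph{twins} in this view if they have the same sort and the same link to each member of $R$.

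\subsubsection{Growing a view.}
A \emph{$d$-rule} is a polynomial time map on views that commutes with $G$. It accepts, rejects, or selects a non-empty union $D$ of twin classes, each of size at most $d$. Starting from $R_0=\emptyset$ and setting $R_{i+1}=R_i\cup D$, an array gives a sequence of views $v_0,v_1,\dots$. The last one, which is accepted or rejected, is its \emph{terminal} view.

\begin{proposition}\label{p:grow}
For every $d$-rule with $d\ge4$, there is a search tree of depth at most $N$ and cost $n^{O(d)}$ on arrays whose final labels represent each class of accepted terminal views once. If the rule never rejects, we can list the classes of terminal views of members of $\calS$ with pace $n^{O(d)}$.
\end{proposition}
\begin{proof}
Let $G_i$ be the subgroup that preserves $v_0,\dots,v_i$. Let $W_i$ consist of the literals of the entries in $v_{i+1}$ but not in $v_i$. This window is determined by $v_i$ and is invariant under $G_i$. We show by induction that $G_i$ induces a group in $\Gamma_d$ on $R_i$, and is $d$-restricted on $W_i$.

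Let $T$ be the product of the symmetric groups of the twin classes outside $D$. It is normal in $G_i$. It is a row group on $W_i$, since each entry there has at most one index outside $R_{i+1}$. The kernel of the action of $G_i$ on $R_i$ is the product of $T$ and the symmetric groups of the twin classes in $D$. These classes have size at most $d$, so $G_i/T\in\Gamma_d$. As $T$ fixes $R_{i+1}$ pointwise, the group that $G_{i+1}$ induces on $R_{i+1}$ is a section of $G_i/T$. This completes the induction.

Starting at the root, attach the tree of Proposition~\ref{p:tree} for $(G_i,W_i)$ to each non-terminal view $v_i$ reached. Its final leaves give the next views; those that are not restrictions of an array are left unmarked. Only accepted views remain final. An array that extends $v_i$ has the views $v_0,\dots,v_i$. So if $y^g$ and $y^{g'}$ both extend $v_i$, then $g^{-1}g'\in G_i$. Tracing $y$ therefore needs one trace for each $i$. For the last claim, nest Theorem~\ref{t:main}(a) over the windows $W_0,W_1,\dots$. \qed
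\end{proof}

\subsubsection{Sparse arrays.}
A \emph{default} $\chi$ gives a value to each ordered pair of sorts. The \emph{exception graph} of an array joins distinct indices $u,v$ if $x(u,v)$ or $x(v,u)$ differs from its default value.

\begin{proposition}\label{p:sparse}
Given $\chi$ and $\Delta\ge1$, we can output distinct classes of $\calS$ with pace $n^{O(\Delta)}2^{(\log n)^{O(1)}}$. With probability at least $1-2^{-3N}$, they include all classes whose exception graph has maximum degree at most $\Delta$. If all members of $\calS$ have this property, the pace is $n^{O(\Delta)}$.
\end{proposition}
\begin{proof}
The type of a connected component of the exception graph is the isomorphism class of the subarray on it, including the sorts. Its weight is its number of indices. It is readable if its degrees are at most $\Delta$. Two arrays are symmetric iff they have the same multiset of types. We apply Proposition~\ref{p:multi} to the multisets of members of $\calS$.

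If a multiset $A$ needs more indices of some sort than exist, no member contains it. Otherwise, place its components in a fixed way on a set $V_A$, and give default values to all entries between different components or between $V_A$ and $V'=V\setminus V_A$. This is a pattern $P_A$. The members of a class $M\supseteq A$ that extend $P_A$ correspond exactly to the arrays on $V'$ with multiset $M-A$.

The tree $\calT_A$ is a search tree for arrays on $V'$. Its root has one child for each non-empty sort of $V'$. Make the first index $r$ of that sort a sort of its own, and attach the tree of Proposition~\ref{p:grow} for the following rule. If $R$ is empty, select $\{r\}$. Otherwise, reject if a member of $R$ has more than $\Delta$ neighbors. Otherwise, select all neighbors of $R$ outside $R$, and accept if there are none. The selected neighbors form a union of twin classes. The members of each class have a common neighbor in $R$, so this is a $\max(\Delta,4)$-rule.

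We trace an array once for each index that can be moved to $r$, so the cost is $n^{O(\Delta)}$. An accepted view shows one whole component, and we label its leaf with the type of that component. This gives M1 and M2. For M3, we test the union of $P_A$ and the label of $\nu$, extend it to a member of $\calS$, and compute the components.

It remains to give types canonical names. A readable type is named by the first leaf of $\calT_\emptyset$ that it labels. We find this leaf by tracing from each index of the component. Other types, if any occur, are named using F3. \qed
\end{proof}

Theorem~\ref{t:main}(d) follows by taking $\chi=0$.

\subsubsection{General arrays.}
The \emph{distance} between indices $u$ and $u'$ is the number of $v$ with $\lambda(u,v)\ne\lambda(u',v)$. This is also the number of $v$ with $\lambda(v,u)\ne\lambda(v,u')$. We show that large sets of close indices force an array to be sparse.

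\begin{proposition}\label{p:close}
Let $B_1,\dots,B_k$ be disjoint sets of more than $10d$ indices each, where $d\ge1$. Suppose any two indices in the same set are at distance at most $d$. Then, taking these sets as sorts, there is a default for which the exception graph on $\bigcup_jB_j$ has maximum degree at most $2d$.
\end{proposition}
\begin{proof}
Fix two of the sets, $B$ and $B'$, which may be equal. Choose $u\in B$ and $v,v'\in B'$ uniformly and independently. Then $\lambda(u,v)\ne\lambda(u,v')$ with probability at most $d/|B|<0.1$. So some $u\in B$ has the same link $\ell$ to more than $0.9|B'|$ members of $B'$. Every index in $B$ is within distance $d$ of $u$, and so has link $\ell$ to more than $0.8|B'|$ members of $B'$.

In the same way, there is a link $\ell'$ such that every $v\in B'$ has $\lambda(u,v)=\ell'$ for more than $0.8|B|$ indices $u\in B$. Both links occupy more than half of $B\times B'$, so $\ell=\ell'$. This link is not the special symbol, and the link obtained for $(B',B)$ is its reverse. These links therefore define a default.

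Let $u\in B$. Each neighbor $v$ of $u$ has $\lambda(u,v)\ne\lambda(u',v)$ for more than $0.8|B|$ indices $u'\in B$. The distances from $u$ to the members of $B$ sum to at most $d|B|$. So $u$ has at most $d/0.8$ neighbors. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:main}(c)]
Let $d=\lceil\sqrt{n\ln n}\,\rceil$ and $s=\lceil2n\ln n/d\rceil$. We nest the following four loops, and filter the resulting solutions under $G$ using F3.
\begin{enumerate}
\item Run through all $S\subseteq V$ with $|S|\le s$. Make each member of $S$ a sort of its own, and call the resulting group $G'$.
\item List the $G'$-classes of terminal views $v$ of solutions, for the rule that selects all twin classes of size at most $10d$ and accepts when there are none. Such a view leaves twin classes $B_1,\dots,B_k$ of size more than $10d$. If $k=0$, then $v$ is already a solution.
\item Let $Z$ consist of the first two indices $z_j,z'_j$ of each $B_j$. By backtracking, list the assignments to $Z\times Z$ that extend, together with $v$, to a solution. Set $\chi(B_i,B_j)=x(z_i,z'_j)$.
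\item Apply Proposition~\ref{p:sparse} with $\Delta=2d$ to the arrays on $\bigcup_jB_j$ that extend this assignment and complete $v$ to a solution. The sorts are the singletons of $Z$ and the sets $B_j\setminus Z$, and the default is inherited from $\chi$.
\end{enumerate}

\emph{Pace.} Before filtering, the pace is $n^{O(d)}$. For each $S$, a $G$-class splits into at most $n^s$ classes under $G'$. Each of these has exactly one listed view $v$, and its members that extend $v$ form one orbit of $G'_v$. The pointwise stabilizer of $Z$ in $G'_v$ has index at most $n^{2k}$. It preserves each $B_j$, and so induces on $\bigcup_jB_j$ exactly the group of step 4. A $G$-class is thus produced at most $(n+1)^sn^sn^{2k}$ times. Since $k\le n/(10d)$, the pace after filtering is $n^{O(d+s)}=n^{O(\sqrt{n\log n})}$.

\emph{Completeness.} Fix a solution $y$, and draw $s$ indices independently at random. Two indices at distance more than $d$ have equal links to all of them with probability at most $e^{-ds/n}\le n^{-2}$. So some $S$ in step 1 distinguishes all such pairs. This remains true for all $G'$-images of $y$, and we replace $y$ by one that extends a listed view $v$. The rule selects all of $S$, so twins in $v$ are at distance at most $d$.

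Proposition~\ref{p:close} now gives a default whose exception graph has degrees at most $2d$. Split each $B_j$ into two sets of size at least $5d$. By F4, there is an independent set with two indices in each $B_j$. Permuting twins preserves $v$, so we may assume that this set is $Z$. Step 3 then lists the entries of $y$ on $Z\times Z$ and obtains this default. Step 4 finds the class of $y$ with probability at least $1-2^{-3N}$. A union bound over the classes completes the proof. \qed
\end{proof}

\section{The need for pruned domains}

The algorithms above test patterns that remove a value without assigning its variable. We now show that this cannot be avoided, even for groups covered by Theorem~\ref{t:main}(a).

\begin{theorem}\label{t:lower}
There are an $\varepsilon>0$ and, for infinitely many $N$, a $4$-restricted group $G$ on $N$ literals with the following property. Suppose an algorithm lists the classes of every $G$-invariant constraint with probability at least $2/3$. Suppose it accesses the constraint only by running its DC propagator when every domain is full or a singleton. Then, in the worst case, it makes $2^{\Omega(N^\varepsilon)}$ calls on some constraint with only one class.
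\end{theorem}
\begin{proof}
Take a complete tree of height $D$ in which the children of each node are indexed by $\mathbb{F}_2^{60}$. Its leaves are the values. Let $Q$ be the $2$-group that independently translates the children of each node. There are $m=2^D$ interchangeable variables, so $G=\Sym(m)\times Q$ and $N=2^{61D}$. Up to symmetry, a partial assignment is a multiset $P$ of leaves. It extends to a member of the class of a multiset $Y$ iff $P$ \emph{embeds} in $Y$, that is, iff $P^q\subseteq Y$ for some $q\in Q$.

Let $Y_h$ be the random set of $2^h$ leaves of a tree of height $h$ obtained by keeping a uniformly chosen pair of children of the root and recursing independently. Let $p(P)$ be the probability that $P$ embeds in $Y_h$. If $p(P)>0$, then $P$ has no repeated leaves and uses at most two children of the root. If it uses one, with part $P_1$, then $p(P)\le2p(P_1)$. If it uses two, their difference must equal that of the chosen pair, so $p(P)\le2^{-58}p(P_1)p(P_2)$.

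We construct a small set $U(h,k)$ in which every $P$ with $p(P)\ge2^{-k}$ embeds. It is empty for $k<0$, and otherwise $U(0,k)$ is a single leaf. Let $k_0=100/\ln1.5$. For $h>0$ and $k\ge0$, put $U(h-1,k+1)$ under child $0$. This deals with the sets $P$ that use one child. For the others we proceed as follows.
\begin{itemize}
\item If $k\le k_0$, take two complementary subspaces of dimension $30$. Put $U(h-1,k-58)$ under each of their non-zero elements. Every non-zero difference is attained by two children in the union of these subspaces, and both parts of $P$ have probability at least $2^{58-k}$.
\item If $k>k_0$, put $U(h-1,k/2)$ under every non-zero child. Translate the less probable part of $P$ to child $0$. The other part has probability at least $2^{-k/2}$.
\end{itemize}
Let $g(k)=1.5^k$ for $k\le k_0$, and $g(k)=g(k_0)(k/k_0)^{100}$ for $k>k_0$. The derivative of $\ln g$ at $k>0$ is $\min(\ln1.5,100/k)$. Hence $g(k+1)\le1.5g(k)$. For $k\le k_0$ we have $2^{31}g(k-58)\le g(k)/4$. For $k>k_0$ we have $2^{60}g(k/2)\le2^{60}e^{-50}g(k)\le g(k)/4$. By induction, $|U(h,k)|\le1.75^hg(k)$. So $|U(D,k)|<m$ for some $k=\Omega((8/7)^{D/100})=\Omega(N^\varepsilon)$.

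Repeat a value to pad $U(D,k)$ to a multiset of size $m$, and let $C_0$ allow just its class. Let $C_1$ also allow the class of $Y_D$, which is different since $Y_D$ has no repeated value. The result of one propagator call is determined by the tests of at most $N+1$ partial assignments. A fixed test distinguishes $C_0$ from $C_1$ with probability less than $2^{-k}$. So an algorithm that makes at most $t$ calls on $C_0$ behaves identically on $C_1$, except with probability at most $t(N+1)2^{-k}$. This probability must be at least $1/3$. \qed
\end{proof}

\section{Related and future work}

The closest work in spirit is the \LEXX\ constraint \cite{knw09}, which follows earlier propagators for chains of orderings \cite{cb} and for orderings with sums \cite{hkw}. These enforce domain consistency, which we do not, but they only treat constraints on individual rows. For value symmetry alone, GE-trees \cite{getree} already give polynomial delay. Januschowski, Smith and van Dongen \cite{jsd} raised the question of whether symmetry breaking preserves polynomial delay. They propose backtracking with separately propagated lex-leader constraints. Example~\ref{e:sep} uses constraints of the form they allow, so that method does not have polynomial delay in general. Anders, Brenner and Rattan \cite{abr} study the complexity of complete symmetry breaking constraints in isolation.

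Orderly generation \cite{read}, canonical augmentation \cite{mckay} and recent forms of reverse search \cite{rambau} avoid symmetric partial solutions. For a general constraint, this does not bound the number of partial solutions per class. Polynomial delay is known for particular families, such as all graphs \cite{goldberg}. Theorem~\ref{t:main}(c) applies to every isomorphism-closed family of graphs whose sandwich problem \cite{gks} is tractable, and (d) applies to those among them of bounded degree.

Several of our tools come from isomorphism testing. Proposition~\ref{p:tree} adapts the recursion of Luks and of Babai and Luks \cite{luks,bl}, and treats interchangeable rows as in Miller's work on hypergraphs \cite{miller}. The commutator in Proposition~\ref{p:wreath} is classical, and similar structural results are used in \cite{bc}. The balance between $s$ and $d$ in part (c) follows Zemlyachenko's degree reduction \cite{zkt}. Those methods start from a given object, whereas we must also find objects that have not yet been seen. Proposition~\ref{p:multi} supplies this step. Its walk resembles the random chain in Lubell's proof of Sperner's theorem \cite{lubell}. Equal total weight matters here, since listing the maximal sets of a general independence system is NP-hard \cite{llr}.

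The main open question is whether quasi-polynomial delay is possible for every group, or at least for row and column symmetry. We have neither proved this nor ruled it out, as Theorem~\ref{t:lower} does not apply when arbitrary domains can be tested. It would also be useful to remove the randomness and the stored solutions from Proposition~\ref{p:multi}. We have not implemented the algorithms, and their practical value remains to be measured.

\begin{thebibliography}{99}
\bibitem{knw09} Katsirelos, G., Narodytska, N., Walsh, T.: Combining symmetry breaking and global constraints. arXiv:0903.0479 (2009)
\bibitem{knw10} Katsirelos, G., Narodytska, N., Walsh, T.: On the complexity and completeness of static constraints for breaking row and column symmetry. In: Proc. CP (2010)
\bibitem{seress} Seress, \'A.: Permutation Group Algorithms. Cambridge University Press (2003)
\bibitem{ls} Liebeck, M.W., Shalev, A.: Simple groups, permutation groups, and probability. J. Amer. Math. Soc. \textbf{12} (1999) 497--520
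\bibitem{maroti} Mar\'oti, A.: On the orders of primitive groups. J. Algebra \textbf{258} (2002) 631--640
\bibitem{babai16} Babai, L.: Graph isomorphism in quasipolynomial time. In: Proc. STOC (2016)
\bibitem{babai19} Babai, L.: Canonical form for graphs in quasipolynomial time: preliminary report. In: Proc. STOC (2019)
\bibitem{haxell} Haxell, P.E.: A note on vertex list colouring. Combin. Probab. Comput. \textbf{10} (2001) 345--347
\bibitem{luks} Luks, E.M.: Isomorphism of graphs of bounded valence can be tested in polynomial time. J. Comput. System Sci. \textbf{25} (1982) 42--65
\bibitem{bl} Babai, L., Luks, E.M.: Canonical labeling of graphs. In: Proc. STOC (1983)
\bibitem{cb} Carlsson, M., Beldiceanu, N.: Arc-consistency for a chain of lexicographic ordering constraints. TR T2002-18, SICS (2002)
\bibitem{hkw} Hnich, B., Kiziltan, Z., Walsh, T.: Combining symmetry breaking with other constraints: lexicographic ordering with sums. In: Proc. AI\&Math (2004)
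\bibitem{getree} Roney-Dougal, C.M., Gent, I.P., Kelsey, T., Linton, S.: Tractable symmetry breaking using restricted search trees. In: Proc. ECAI (2004)
\bibitem{jsd} Januschowski, T., Smith, B.M., van Dongen, M.R.C.: Symmetry breaking with polynomial delay. arXiv:1012.5585 (2010)
\bibitem{abr} Anders, M., Brenner, S., Rattan, G.: The complexity of symmetry breaking beyond lex-leader. arXiv:2407.04419 (2024)
\bibitem{read} Read, R.C.: Every one a winner. Ann. Discrete Math. \textbf{2} (1978) 107--120
\bibitem{mckay} McKay, B.D.: Isomorph-free exhaustive generation. J. Algorithms \textbf{26} (1998) 306--324
\bibitem{rambau} Rambau, J.: Symmetric lexicographic symmetric-subset reverse search for the enumeration of circuits, cocircuits, and triangulations up to symmetry. arXiv:2607.05967 (2026)
\bibitem{goldberg} Goldberg, L.A.: Efficient algorithms for listing unlabeled graphs. J. Algorithms \textbf{13} (1992) 128--143
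\bibitem{gks} Golumbic, M.C., Kaplan, H., Shamir, R.: Graph sandwich problems. J. Algorithms \textbf{19} (1995) 449--473
\bibitem{miller} Miller, G.L.: Isomorphism of graphs which are pairwise $k$-separable. Inform. and Control \textbf{56} (1983) 21--33
\bibitem{bc} Babai, L., Codenotti, P.: Isomorphism of hypergraphs of low rank in moderately exponential time. In: Proc. FOCS (2008)
\bibitem{zkt} Zemlyachenko, V.N., Korneenko, N.M., Tyshkevich, R.I.: Graph isomorphism problem. J. Soviet Math. \textbf{29} (1985) 1426--1481
\bibitem{lubell} Lubell, D.: A short proof of Sperner's lemma. J. Combin. Theory \textbf{1} (1966) 299
\bibitem{llr} Lawler, E.L., Lenstra, J.K., Rinnooy Kan, A.H.G.: Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. SIAM J. Comput. \textbf{9} (1980) 558--565
\end{thebibliography}
\end{document}
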